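# C-TWIN: Predicting Reversible Hidden Markov Models and Controlling Sticky Contextual POMDPs via Twin Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual partially observable Markov decision processes (CPOMDPs) whose models are unknown and whose $N$ latent contexts follow a hidden Markov chain across episodes. Efficient learners for such systems usually require separation or rank conditions. We remove these conditions in two settings.

First, for every reversible hidden Markov model, a polynomial-time algorithm matches the Bayes forecasts to average total variation error $\epsilon$ on a single trajectory of polynomial length. No mixing assumption is needed.

Second, suppose that each context is an observable POMDP, rewards are observed, and the context is kept with a known probability $\rho\in(0,1)$ and otherwise redrawn. Then polynomially many episodes suffice to approach the best agent that knows the models. The computation is polynomial apart from calls to a planner.

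Both results come from one algorithm, C-TWIN, which learns from correlations between two experiments that share a context. We also show that reversibility alone is not enough for control: at inverse-polynomial accuracy, $N^{\Omega(\log N)}$ episodes can be necessary.

## 1 Introduction

A CPOMDP is a family of POMDPs indexed by a context that the agent never sees. Shi, Dorothy and Fu (2026) propose to solve it by rewarding information about the context. Their algorithm, C-IDS, uses a simulator of every context. Their formulation lets the context change between episodes, but their regret analysis holds it fixed and relies on each episode removing a fixed fraction of its entropy.

A deployed agent often has no simulator and faces a context that drifts. It may also be unable to identify the context at all. We ask whether it can still do as well as an agent that knows the models.

In general it cannot. Even without actions, learning a hidden Markov model (HMM) is as hard as learning parities with noise (Mossel and Roch, 2006). With actions and independently redrawn contexts, exponentially many episodes are needed (Kwon et al., 2021).

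Consider, however, a robot that hears a noisy one-bit alarm from a detector performing a random walk on an undirected graph. There are far more contexts than signals, and many contexts sound alike. But a stationary recording has the same law when played backward. Given the detector's present position, the reversed future is therefore an independent copy of the past. Correlating the two halves measures how much a statistic of the past depends on the present context, without ever identifying that context. We show that such measurements suffice for learning.

**Contribution.**

1. *Prediction.* Every reversible HMM with $N$ hidden states and alphabet $\mathcal O$ can be predicted to average error $\epsilon$ from one trajectory, with time and data polynomial in $N$, $|\mathcal O|$ and $1/\epsilon$ (Theorem 4.3). There is no rank, separation, spectral gap or minimum-probability condition. Given independent stationary windows of length $2H+1$, the law of $H$ consecutive symbols is learned in total variation (Theorem 4.1).
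2. *Control.* For observable contexts, observed rewards and a known retention probability $\rho\in(0,1)$, polynomially many episodes suffice to compete with all policies, including those that carry information across episodes (Theorem 4.6). The polynomial includes $1/\rho$ and $1/(1-\rho)$, and the running time excludes planning.
3. *A limit.* When actions choose what is observed, a reversible context can require superpolynomially many episodes (Theorem 4.7).

**Related Work.** Spectral methods learn HMMs in polynomial time under singular-value conditions (Mossel and Roch, 2006; Hsu et al., 2012), and they extend to regime-switching bandits (Zhou et al., 2021). Without such conditions, Sharan et al. (2018) reach relative entropy error $\epsilon$ with $|\mathcal O|^{O(\log N/\epsilon)}$ samples. Under a hardness assumption on constraint satisfaction, they show that efficient algorithms cannot do substantially better for general HMMs. Han et al. (2024) obtain optimal prediction rates without mixing, in time polynomial for a fixed number of states and symbols. To our knowledge, no polynomial-time learner was known for all reversible HMMs.

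Mahajan et al. (2023) and Liu and Moitra (2025) avoid the hardness through conditional queries. Our prediction results use passive data. As a by-product, Corollary 4.4 shows that two completions of a random prefix can replace such queries.

For latent MDPs, Hallak et al. (2015), Kausik et al. (2023) and Chen et al. (2024) use separation. Kwon et al. (2024) avoid it at a cost exponential in the number of contexts.

Several ingredients are borrowed:

- The linear representation is that of observable operator models (Jaeger, 2000).
- Enlarging a set of tests after a failure follows Angluin (1987). The closest algorithmic precedent is Golowich, Liu and Shetty (2025), who combine a convex program for each sequence with an elliptical potential in a query model.
- Rewarding unknown histories follows Brafman and Tennenholtz (2002).
- Positivity under time reflection goes back to Osterwalder and Schrader (1973). Kausik et al. (2023) estimate inner products from two segments of a trajectory.
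- The signed sampling in Lemma 4.5 is probabilistic error cancellation (Temme et al., 2017).

The step specific to C-TWIN is Lemma 3.2, which turns least-squares residuals into new bounded statistics and so needs no conditioning on chosen histories.

## 2 Contextual POMDP with a Changing Context

A CPOMDP is a tuple $\langle \mathcal C,\mathcal S,\mathcal A,\mathcal O,\{M_c\},J\rangle$, where:

- $\mathcal C,\mathcal S,\mathcal A,\mathcal O$ are finite sets of contexts, states, actions and observations, with $|\mathcal C|\le N$ for a known $N\ge2$.
- $M_c=(\mu_c,P_c,E_c)$ is a POMDP. An episode starts at $s_0\sim\mu_c$. For $t=1,\dots,T$, the agent plays $a_t$, the state moves to $s_t\sim P_c(\cdot\mid s_{t-1},a_t)$, and the agent sees $o_t\sim E_c(\cdot\mid s_t)$.
- $J$ is the transition matrix of the contexts $c_1,c_2,\dots$ of successive episodes. Actions do not affect it.

The return of an episode is a known $[0,1]$-valued function of its actions and observations. Let $V_K^\star$ be the largest expected total return over $K$ episodes for an agent that knows the model and remembers its whole history.

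With $T=1$ and a single action, the observations form an HMM with hidden chain $J$. Every HMM arises this way.

**Definition 2.1.** The chain is *reversible* if $w(c)J(c,c')=w(c')J(c',c)$ for some positive distribution $w$. It is *$\rho$-sticky* if $J=\rho I+(1-\rho)\Pi$, where every row of $\Pi$ equals a positive distribution $w$.

Sticky chains are reversible. The next assumption is used only for control. It is the usual observability condition (see Golowich, Moitra and Rohatgi, 2022), imposed on each context separately.

**Assumption 2.2.** For a known $\gamma>0$, we have $\|E_cx\|_1\ge\gamma\|x\|_1$ for all $c$ and all $x\in\mathbb R^{\mathcal S}$.

Running times count operations on real numbers, including square roots and random draws. We write $\mathrm{TV}$ for total variation distance.

### 2.1 Observable Operators and Twin Queries

We first consider an arbitrary controlled process of horizon $H$. A history is $h=(u_1,\dots,u_t)$ with $u_i=(a_i,o_i)$, and $h_i$ is its prefix of length $i$. Let $P(h)$ be the probability of its observations when its actions are played. Let $\pi(h)$ be the product of the probabilities that a policy $\pi$ gives to its actions. The law of the history is then $P^\pi(h)=\pi(h)P(h)$.

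A *representation* of dimension $n$ consists of Euclidean spaces $\mathcal X_0=\mathbb R,\mathcal X_1,\dots,\mathcal X_H$ of dimension at most $n$, linear maps $\mathbf A_t^u:\mathcal X_{t-1}\to\mathcal X_t$, and linear functionals $\ell_t$, such that

$$x_h:=\mathbf A_t^{u_t}\cdots\mathbf A_1^{u_1}1\qquad\text{satisfies}\qquad P(h)=\ell_t(x_h).$$

A *test* of level $t$ is a pair $\phi=(\pi,g)$, where $g\in[-1,1]$ is a possibly randomized statistic of the first $t$ steps. Its *feature* is

$$x_\phi=\sum_{|h|=t}\pi(h)\,\mathbb E[g(h)]\,x_h .$$

For $u=(a,o)$, the *extension* $\phi u$ then plays $a$ and reports $g\cdot\mathbf 1\{o_{t+1}=o\}$. Its feature is $\mathbf A_{t+1}^ux_\phi$.

**Definition 2.3.** A representation is *$\kappa$-regular*, for $\kappa\ge1$, if:

- **(R1)** $\|x_\phi\|\le1$ for every test, and $\|\mathbf A_t^u\|\le\kappa$ for all $t,u$.
- **(R2)** For $1\le i\le t\le H$, every policy $\pi$ and every history $h$ of length $i$,

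$$\sum_{f=(u_{i+1},\dots,u_t)}\pi(f\mid h)\,\big\|\ell_t\mathbf A_t^{u_t}\cdots\mathbf A_{i+1}^{u_{i+1}}\big\|\le\kappa .$$

The learner knows $n$ and $\kappa$, but not the representation. A *twin query* of accuracy $\zeta$ names two tests $\phi,\psi$ of the same level $t$. It returns $\langle x_\phi,x_\psi\rangle$ and $\ell_t(x_\phi)$, each to within $\zeta$. The second number is just the mean of the statistic of $\phi$. Section 4 shows how to obtain the first from data.

### 2.2 Least-Squares Simulator

Fix $\epsilon,\delta\in(0,1)$ and set

$$\eta=\frac{\epsilon}{6\kappa H^2|\mathcal O|},\qquad d=1+2R|\mathcal A||\mathcal O|,\qquad \sqrt\lambda=\frac{\epsilon\eta^2}{6\kappa(2d)^{3/2}H|\mathcal A||\mathcal O|^2}.$$

Here $R$ is the least positive integer with

$$R>4nH\log_2(1+d/\lambda)+8\ln(2/\delta).$$

The right side is logarithmic in $R$, so $R$, $d$ and $1/\lambda$ are polynomially bounded.

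The algorithm keeps a list $\Gamma_t$ of at most $d$ tests for each level. The list $\Gamma_0$ contains only the constant test $1$. Let $\mathbf X_t$ have the features of $\Gamma_t$ as columns, and put

$$\mathbf W_t^u=[\,\mathbf A_t^u\mathbf X_{t-1},\ -\mathbf X_t\,].$$

Every column of $\mathbf W_t^u$ is the feature of a known test. We estimate its Gram matrix symmetrically by twin queries of accuracy $\lambda/(2d)$ and add $2\lambda I$. This gives $\mathbf G_t^u$ with

$$(\mathbf W_t^u)^*\mathbf W_t^u+\lambda I\ \preceq\ \mathbf G_t^u\ \preceq\ (\mathbf W_t^u)^*\mathbf W_t^u+3\lambda I. \tag{1}$$

The queries also give a row vector $\hat b_t$ with $\|\hat b_t-\ell_t\mathbf X_t\|\le\sqrt\lambda$. Write $\mathbf G_t^u=(\mathbf U_t^u)^\top\mathbf U_t^u$ for the Cholesky factorization.

We define a simulator $Q$ by induction on length, starting from $Q(\emptyset)=1$. For a history $h$ of length $t$, solve

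$$\operatorname{res}(h)^2=\min_{\alpha_0=1,\ \alpha_i\in\mathbb R^{\Gamma_i}}\ \sum_{i=1}^t\frac{\|\mathbf U_i^{u_i}(\alpha_{i-1},\alpha_i)\|^2}{Q(h_{i-1})^2}. \tag{2}$$

Using the unique minimizer, put $\hat P(h)=\hat b_t\alpha_t$. Then set

$$Q(o\mid h,a)=(1-\eta)\frac{\hat P(hao)_+}{\sum_{o'}\hat P(hao')_+}+\frac{\eta}{|\mathcal O|},\qquad Q(hao)=Q(h)\,Q(o\mid h,a).$$

If the denominator vanishes, the fraction is read as $1/|\mathcal O|$. The whole chain of coefficients is refitted for every history, and each step of $Q$ takes polynomial time.

A pair $(h,a)$ is *flagged* if $\operatorname{res}(hao)>\eta$ for some $o$. A history is *clean* if none of its pairs $(h_{i-1},a_i)$ is flagged.

For a complete history $y$ with minimizer $\alpha$, the normalized residuals are

$$e_i(y)=\frac{\mathbf U_i^{u_i}(\alpha_{i-1},\alpha_i)}{Q(y_{i-1})\operatorname{res}(y)},\qquad \sum_{i=1}^H\|e_i(y)\|^2=1 .$$

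They are well defined because $\alpha_0=1$ and (1) give $\operatorname{res}(y)>0$.

Given a reward $r(y)\in[0,1]$, let $r^+$ equal $r$ on clean histories and $1$ elsewhere. A *planner* returns a policy that maximizes $\mathbb E_Q^\pi r^+$ to within $\epsilon_{\rm pl}$. Evaluations of its policies are counted as planner calls. With a single action, no planner is needed.

> **Algorithm 1: C-TWIN**
>
> Start each $\Gamma_t$, $t\ge1$, with one test whose statistic is zero. Repeat for at most $R$ rounds:
>
> 1. Make the twin queries, build $Q$, and obtain $\pi$ from the planner.
> 2. By simulation, estimate $Q^\pi(\text{not clean})$ to within $\epsilon/2$, with failure probability at most $\delta/(2R)$. If the estimate is at most $3\epsilon/2$, return $(Q,\pi)$.
> 3. For each $i\le H$ and each $u$, draw a uniform sign vector $\sigma$ and form a test $\phi$ of level $i-1$ with policy $\pi$. Its statistic completes the observed prefix to a history $y$ by simulating $Q^\pi$, and reports
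> $$\mathbf 1\{u_i=u\}\,\langle\sigma,e_i(y)\rangle/\sqrt{2d}.$$
> Add $\phi u$ to $\Gamma_i$. If $i\ge2$, also add $\phi$ to $\Gamma_{i-1}$.

Each test stores the matrices of the round that created it. Evaluating it does not call earlier tests, so it takes polynomial time. If the rounds run out, or if incorrect answers make some $\mathbf G_t^u$ fail to be positive definite, the output is arbitrary.

## 3 Analysis of the C-TWIN Algorithm

We split the error into a part on clean histories and a part on the others. The first is always small. When the second is large, the algorithm makes progress. Throughout this section, the representation is $\kappa$-regular and the queries are answered correctly.

### 3.1 Bound for the Error on Clean Histories

**Lemma 3.1.** In every round and for every policy $\pi$,

$$\sum_{|y|=H,\ y\text{ clean}}\pi(y)\,|P(y)-Q(y)|\le\epsilon .$$

*Proof.* Let $h$ have length $t$ and minimizer $\alpha$. Put $\xi_i=\mathbf A_i^{u_i}\mathbf X_{i-1}\alpha_{i-1}-\mathbf X_i\alpha_i$. By (1) and (2),

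$$\|\xi_i\|\le\operatorname{res}(h)\,Q(h_{i-1}),\qquad \sqrt\lambda\,\|\alpha_t\|\le\operatorname{res}(h)\,Q(h_{t-1}).$$

Telescoping gives $x_h-\mathbf X_t\alpha_t=\sum_i\mathbf A_t^{u_t}\cdots\mathbf A_{i+1}^{u_{i+1}}\xi_i$. Hence

$$|P(h)-\hat P(h)|\le\operatorname{res}(h)\Big(Q(h_{t-1})+\sum_{i=1}^tQ(h_{i-1})\big\|\ell_t\mathbf A_t^{u_t}\cdots\mathbf A_{i+1}^{u_{i+1}}\big\|\Big).$$

Multiply by $\pi(h)$ and sum over $h$. In the $i$-th term, the steps after $i$ contribute at most $\kappa$ by (R2). The observation $o_i$ contributes a factor $|\mathcal O|$, and the remaining weights sum to one. Thus

$$\sum_{|h|=t,\ \operatorname{res}(h)\le\eta}\pi(h)\,|P(h)-\hat P(h)|\le2\eta\kappa H|\mathcal O|. \tag{3}$$

Rescaling a nonnegative vector to the mass of a nonnegative target at most doubles its $\ell_1$ distance from that target. Therefore, for any $(h,a)$,

$$\sum_o|P(hao)-Q(hao)|\le|P(h)-Q(h)|+2\sum_o|P(hao)-\hat P(hao)|+2\eta P(h).$$

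This also holds when all $\hat P(hao)_+$ vanish. Sum it with weights $\pi$ over clean $h$ and unflagged $(h,a)$. By (3), the error on clean histories grows by at most $4\eta\kappa H|\mathcal O|+2\eta$ per step. After $H$ steps it is at most $6\eta\kappa H^2|\mathcal O|=\epsilon$. ∎

### 3.2 Bounding the Number of Rounds

For $t\ge1$, let $\Sigma_t=\mathbf X_t\mathbf X_t^*+\lambda I$. These operators appear only in the analysis.

**Lemma 3.2.** Suppose $Q^\pi(\text{not clean})\ge\epsilon$. With probability at least $1/2$ over the signs, step 3 at least doubles $\prod_{t=1}^H\det\Sigma_t$.

*Proof.* **The mean residual is large.** At the first flagged pair, $Q$ draws an observation with residual above $\eta$ with probability at least $\eta/|\mathcal O|$. The residual cannot decrease along a history, since (2) only gains terms. So

$$\mathbb E_Q^\pi\operatorname{res}(y)\ge\epsilon\eta^2/|\mathcal O|. \tag{4}$$

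**A comparison solution.** For $t\ge1$, put $|x|_t=\|\Sigma_t^{-1/2}x\|$ and $\mathbf F_t=\mathbf X_t^*\Sigma_t^{-1}$. At level zero, put $|x|_0=|x|$ and $\mathbf F_0=1$. At every level,

$$\|\mathbf F_tx\|\le|x|_t,\qquad \|x-\mathbf X_t\mathbf F_tx\|\le\sqrt\lambda\,|x|_t .$$

Define the linear map $\mathbf M_i^ux=\mathbf U_i^u(\mathbf F_{i-1}x,\ \mathbf F_i\mathbf A_i^ux)$. We have

$$\mathbf W_i^u(\mathbf F_{i-1}x,\mathbf F_i\mathbf A_i^ux)=\mathbf A_i^u(\mathbf X_{i-1}\mathbf F_{i-1}x-x)+(\mathbf A_i^ux-\mathbf X_i\mathbf F_i\mathbf A_i^ux).$$

So (1), (R1) and $\kappa+\sqrt3\le3\kappa$ give

$$\|\mathbf M_i^ux\|\le3\kappa\sqrt\lambda\,\big(|x|_{i-1}+|\mathbf A_i^ux|_i\big). \tag{5}$$

**Residuals become tests.** Problem (2) finds the point $p$ of least norm in an affine subspace. Every point $p'$ of that subspace satisfies $\langle p,p'\rangle=\|p\|^2$. Take for $p'$ the point given by the coefficients $\alpha_i'=\mathbf F_ix_{y_i}$. Then

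$$\operatorname{res}(y)=\sum_{i=1}^H\frac{\langle e_i(y),\mathbf M_i^{u_i}x_{y_{i-1}}\rangle}{Q(y_{i-1})}.$$

When we average under $Q^\pi$, each denominator cancels the simulator's probability of the prefix. Therefore

$$\mathbb E_Q^\pi\operatorname{res}(y)=\sum_{i,u,j}\big(\mathbf M_i^ux_{i,u,j}\big)_j,$$

where $j$ indexes coordinates and

$$x_{i,u,j}=\sum_{|h|=i-1}\pi(h)\,\mathbb E_Q^\pi\big[\mathbf 1\{u_i=u\}\,e_i(y)_j\mid y_{i-1}=h\big]\,x_h .$$

There are at most $2dH|\mathcal A||\mathcal O|$ terms. By (4), some triple satisfies

$$\|\mathbf M_i^ux_{i,u,j}\|\ge\frac{\epsilon\eta^2}{2dH|\mathcal A||\mathcal O|^2}=6\kappa\sqrt\lambda\,\sqrt{2d}.$$

**One new test has a large feature.** The test built for this $(i,u)$ has feature $x=\sum_{j'}\sigma_{j'}x_{i,u,j'}/\sqrt{2d}$. Fix all signs except $\sigma_j$. By the triangle inequality, at least one value of $\sigma_j$ gives $\|\mathbf M_i^ux\|\ge6\kappa\sqrt\lambda$.

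In that case (5) gives $|x|_{i-1}+|\mathbf A_i^ux|_i\ge2$. If $i=1$, then $|x|_0\le1$. So in all cases a feature $x'$ with $|x'|_t\ge1$ is added at some level $t\ge1$. Finally,

$$\det(\Sigma_t+x'x'^*)=(1+|x'|_t^2)\det\Sigma_t,$$

and the other additions cannot decrease any determinant. ∎

### 3.3 Final Learning Bound

**Theorem 3.3.** Suppose $P$ has a $\kappa$-regular representation of dimension $n$. With probability at least $1-\delta$, C-TWIN returns $(Q,\pi)$ such that

$$\mathrm{TV}(P^\pi,Q^\pi)\le3\epsilon,\qquad \mathbb E_P^\pi r\ \ge\ \max_{\pi'}\mathbb E_P^{\pi'}r-5\epsilon-\epsilon_{\rm pl}.$$

The number of twin queries, their inverse accuracy, the number of planner calls and the remaining running time are polynomial in $n,\kappa,H,|\mathcal A|,|\mathcal O|,1/\epsilon$ and $\log(1/\delta)$.

*Proof.* All estimates in step 2 are accurate with probability at least $1-\delta/2$. When they are, every round that does not return satisfies the hypothesis of Lemma 3.2.

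By (R1), $\lambda I\preceq\Sigma_t\preceq(\lambda+d)I$. So at most $nH\log_2(1+d/\lambda)<R/4$ doublings are possible. By the Azuma–Hoeffding inequality, the probability of completing $R$ such rounds is at most $e^{-R/8}\le\delta/2$.

On return, $Q^\pi(\text{not clean})\le2\epsilon$. Lemma 3.1 gives

$$\mathrm{TV}(P^\pi,Q^\pi)=\sum_y\big(Q^\pi(y)-P^\pi(y)\big)_+\le3\epsilon,\qquad P^\pi(\text{not clean})\le3\epsilon.$$

Since $1-r^+$ vanishes off clean histories, the lemma also gives $|\mathbb E_P^{\pi'}r^+-\mathbb E_Q^{\pi'}r^+|\le\epsilon$ for every $\pi'$. Hence

$$\mathbb E_P^\pi r\ge\mathbb E_Q^\pi r^+-4\epsilon\ge\mathbb E_Q^{\pi'}r^+-4\epsilon-\epsilon_{\rm pl}\ge\mathbb E_P^{\pi'}r-5\epsilon-\epsilon_{\rm pl}.\qquad∎$$

## 4 Guarantees for Changing Contexts

Below, each query is answered from fresh data. Hoeffding's inequality and a union bound then make all answers correct with high probability.

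### 4.1 Prediction under a Reversible Context

**Theorem 4.1.** Consider a stationary reversible HMM with at most $N$ hidden states. Given independent observation windows of length $2H+1$, C-TWIN learns the law of $H$ consecutive observations to total variation $\epsilon$, with probability at least $1-\delta$. Its time and sample size are $\mathrm{poly}(N,|\mathcal O|,H,1/\epsilon,\log(1/\delta))$. The output can be sampled and evaluated in polynomial time.

*Proof.* For $t\ge1$, take

$$\mathcal X_t=L^2(w),\qquad x_h(c)=\mathbb P(o_{1:t}=h\mid c_{t+1}=c),\qquad \ell_t(x)=\langle\mathbf 1,x\rangle_w .$$

Let $D_o$ be the diagonal matrix of the probabilities of emitting $o$. The reversed chain also has kernel $J$, so $\mathbf A_t^o=JD_o$. This is a contraction of $L^2(w)$. Features are bounded by one pointwise, so (R1) holds.

Since $J$ is self-adjoint, the functional in (R2) is the inner product with

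$$v_f(c)=\mathbb P(o_{i+1:t}=f\mid c_{i+1}=c).$$

Moreover,

$$\sum_f\|v_f\|_w\le\sum_c\sqrt{w(c)}\sum_fv_f(c)\le\sqrt N .$$

So the representation is $\sqrt N$-regular.

Given $c_{t+1}$, the strings $(o_1,\dots,o_t)$ and $(o_{2t+1},\dots,o_{t+2})$ are independent and have the same law. For tests $\phi,\psi$ with statistics $g,g'$, this gives

$$\langle x_\phi,x_\psi\rangle_w=\mathbb E\big[g(o_1,\dots,o_t)\,g'(o_{2t+1},\dots,o_{t+2})\big].$$

Thus averages over windows answer twin queries. Apply Theorem 3.3. ∎

A single trajectory need not come close to stationarity. The next lemma makes this harmless: an almost stationary distribution is exactly stationary for a nearby reversible chain.

**Lemma 4.2.** Let $J$ be reversible, and let $v$ be a distribution with $\|vJ-v\|_1\le\zeta$. There is a kernel $J'$ on the support of $v$, reversible with respect to $v$, such that paths of $t$ transitions started from $v$ under $J$ and under $J'$ are within total variation $tN\zeta/2$.

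*Proof.* See Appendix A.

**Theorem 4.3 (Prediction without rank, separation or mixing).** There is an online forecaster, given only $N$, $\mathcal O$ and $\epsilon$, with the following guarantee. For every reversible HMM with at most $N$ hidden states, every initial distribution, and every $K\ge\mathrm{poly}(N,|\mathcal O|,1/\epsilon)$, its forecasts $\hat p_k$ satisfy

$$\frac1K\sum_{k=1}^K\mathbb E\ \mathrm{TV}\big(\hat p_k,\ \mathbb P(o_k\in\cdot\mid o_1,\dots,o_{k-1})\big)\le\epsilon .$$

It sees one trajectory and uses $\mathrm{poly}(N,|\mathcal O|,1/\epsilon)$ time per step.

*Proof.* See Appendix A.

In particular, suppose that actions earn known rewards $r(a,o_k)\in[0,1]$ but do not affect observations. Acting greedily on $\hat p_k$ then loses at most $2\epsilon$ per episode against $V_K^\star$, and no planner is needed.

For an irreversible process, the second copy can be supplied as data.

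**Corollary 4.4.** Let $P$ be a distribution on $\mathcal O^H$ whose prefix-by-suffix probability matrices all have rank at most $n$. This includes every HMM with $n$ states. Suppose that, for each prefix length, we receive independent samples consisting of a random prefix and two conditionally independent completions. Then $P$ can be learned to total variation $\epsilon$, with probability at least $1-\delta$, in time $\mathrm{poly}(n,H,|\mathcal O|,1/\epsilon,\log(1/\delta))$.

*Proof.* Read strings from right to left. For a suffix $f$ of length $t$, let $x_f(h)=P(f\mid h)$. Let $\mathcal X_t$ be the span of these functions in $L^2$ of the prefix law, and let $\ell_t$ be expectation. The maps $(\mathbf A^ox)(h)=P(o\mid h)\,x(ho)$ are contractions, and features are bounded by one. So (R1) holds.

The functional in (R2) is $x\mapsto\mathbb E[x(h)\mathbf 1\{h\text{ ends in }f\}]$. Let $q(h)$ be the sum of the squares of an orthonormal basis of $\mathcal X_i$. Then $|x(h)|\le\|x\|\sqrt{q(h)}$, so the sum in (R2) is at most $\mathbb E\sqrt q\le\sqrt n$.

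Evaluating one statistic on each completion and multiplying answers a twin query. Apply Theorem 3.3. ∎

### 4.2 Control under a Sticky Context

An adaptive policy cannot be run backward in time. For sticky chains, we obtain the second copy by rescheduling episodes.

**Lemma 4.5.** Suppose that the chain is $\rho$-sticky with known $\rho\in(0,1)$ and that Assumption 2.2 holds. A stationary block of $B$ episodes has a $\kappa$-regular representation with

$$n=N|\mathcal S||\mathcal A|,\qquad \kappa=N|\mathcal S|\sqrt{|\mathcal A||\mathcal O|}\,/\gamma .$$

A twin query of accuracy $\zeta$ can be answered, with probability at least $1-\delta$ given any past, from $\mathrm{poly}(B,1/\rho,1/(1-\rho),1/\zeta,\log(1/\delta))$ consecutive episodes.

*Proof.* See Appendix A.

**Theorem 4.6 (Control without separation).** Under the hypotheses of Lemma 4.5, let $c_1\sim w$. The models $M_c$ and the distribution $w$ are unknown. There is a learner whose expected total return is at least

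$$V_K^\star-(\epsilon+\epsilon_{\rm pl})K$$

for every

$$K\ge\mathrm{poly}\big(N,|\mathcal S|,|\mathcal A|,|\mathcal O|,T,1/\gamma,1/\rho,1/(1-\rho),1/\epsilon\big).$$

It uses polynomial time and polynomially many planner calls per step.

Exhaustive planning has $\epsilon_{\rm pl}=0$, so the bound on episodes needs no oracle.

*Proof.* Let $U_B$ be the optimal return over $B$ episodes under the most favorable initial context distribution. Telling the agent whether the context was redrawn after the first episode can only help it. Therefore

$$U_B\le1+(1-\rho)V_{B-1}^\star+\rho U_{B-1}\le1+(1-\rho)V_B^\star+\rho U_B .$$

So $U_B\le V_B^\star+1/(1-\rho)$. Take $B=\lceil1/(\epsilon(1-\rho))\rceil$. Conditioning on the history at the start of each block gives

$$V_K^\star\le\lceil K/B\rceil\,U_B\le(K+B)(V_B^\star/B+\epsilon).$$

Run C-TWIN with $H=BT$, with $\delta=\epsilon$, and with $r$ equal to the mean return of the block. Answer its queries by Lemma 4.5, with total failure probability $\epsilon$. With probability at least $1-2\epsilon$, the resulting policy has stationary value per episode at least $V_B^\star/B-5\epsilon-\epsilon_{\rm pl}$.

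Now repeat this policy, clearing its memory every $B$ episodes. After $k$ further transitions, the context law is within $\rho^k$ of $w$, whatever happened during learning. The total shortfall is therefore at most $(8\epsilon+\epsilon_{\rm pl})K$ plus a polynomial that does not depend on $K$. Rescale $\epsilon$. ∎

### 4.3 Lower Bound for Control under a Reversible Context

Stickiness cannot be weakened to reversibility in Theorem 4.6.

**Theorem 4.7.** For each integer $m\ge8$, there is a family of CPOMDPs with $T=1$, fully observed states, a common stationary reversible context chain, and $N,|\mathcal S|,|\mathcal A|,|\mathcal O|\le2^{O(m)}$, with the following property. For every learner and every $K$ with

$$12m\le K\le 2^{m^2-6m}/(24m),$$

some member of the family gives the learner expected return at most $V_K^\star-K\,2^{-6m}/(48m)$.

*Proof.* See Appendix A.

## 5 Conclusion and Future Work

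An agent does not have to identify a latent context in order to predict or act well. In the settings studied here, it is enough to correlate two experiments that share the context. Reversibility provides such pairs for passive observations, and stickiness provides them for adaptive policies.

The polynomial degrees are large, and we have not optimized them. The output is a simulator and does not recover the contexts. The control theorem assumes a known $\rho$ and leaves the cost of planning aside. It remains open which context chains beyond sticky ones allow control from polynomially many episodes, and whether the prediction theorem tolerates a constant amount of model misspecification.

## A Proofs of Lemmas and Theorems

### Proof of Lemma 4.2

Order the contexts so that $v/w$ is nonincreasing. By reversibility, the net flow

$$F(c,c')=v(c)J(c,c')-v(c')J(c',c)=w(c)J(c,c')\Big(\frac{v(c)}{w(c)}-\frac{v(c')}{w(c')}\Big)$$

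is nonnegative whenever $c<c'$. For each $i$,

$$\sum_{c\le i<c'}F(c,c')=\sum_{c\le i}\big(v(c)-(vJ)(c)\big)\le\zeta/2 .$$

Summing over $i$ gives $\sum_{c<c'}F(c,c')\le N\zeta/2$.

Let $J'$ be the Metropolis correction of $J$. That is, for $c\ne c'$ put

$$v(c)J'(c,c')=\min\{v(c)J(c,c'),\ v(c')J(c',c)\},$$

and place the remaining mass on the diagonal. Then $J'$ is reversible with respect to $v$, and

$$\sum_cv(c)\,\mathrm{TV}\big(J(c,\cdot),J'(c,\cdot)\big)\le N\zeta/2 .$$

Couple the two chains step by step. The $J'$-chain has law $v$ at all times, so a union bound over the $t$ transitions completes the proof. ∎

### Proof of Theorem 4.3

We prove an error bound $O(\epsilon)$ with an absolute constant. Rescaling $\epsilon$ then gives the theorem.

Put $\theta=\epsilon/N$, $\beta=\epsilon\theta$ and $H=\lceil\beta^{-2}\ln N\rceil$. Let $m$ be the sample size of Theorem 4.1 for accuracy $\beta$ and failure probability $\epsilon$. Put

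$$D=H\lceil2mN/\beta\rceil,\qquad L=D+2H,\qquad j_0=\lceil(mN/\epsilon)^2\rceil .$$

**The forecaster.** Cut time into blocks of length $L$. Before block $j+1$, where $j\ge j_0$, select $m$ windows of length $2H+1$ from the past. Each has an independent uniform block index in $\{1,\dots,j\}$ and an independent uniform offset in $\{0,\dots,D-1\}$. Run the learner of Theorem 4.1 on them to obtain $Q$.

Next, draw a uniform offset in $\{0,\dots,H-1\}$. From that offset, cover $D$ steps of block $j+1$ by consecutive windows of length $H$. Within each window, forecast by $Q$ given the earlier symbols of that window. At all other times, forecast arbitrarily.

**The training windows are almost independent and stationary.** Let $z_i$ be the first context of block $i$. Let $\hat w$ and $\hat F$ be the empirical laws of $z_i$ and of $(z_i,z_{i+1})$ over $i\le j$.

Given $z_1,\dots,z_{j+1}$, the first $j$ blocks are independent. Each has the law of the process conditioned on its two endpoint contexts. A block is selected twice with probability at most $m^2/j$. Up to this error, the windows are therefore i.i.d., with endpoints drawn from $\hat F$.

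Write $F_0(c,c')=\hat w(c)J^L(c,c')$. The quantity $j(\hat F-F_0)(c,c')$ is a sum of martingale differences with variance at most $j\,\mathbb EF_0(c,c')$. By Cauchy–Schwarz,

$$\mathbb E\ \mathrm{TV}(\hat F,F_0)\le N/(2\sqrt j).$$

If the endpoints are drawn from $F_0$, a window is a run of the true HMM started from

$$v=\frac1D\sum_{i<D}\hat wJ^i,\qquad\text{and}\qquad\|vJ-v\|_1\le2/D .$$

By Lemma 4.2, its law is within $2HN/D\le\beta/m$ of the window law of a stationary reversible HMM.

Let $P_v$ be the true law of $H$ observations started from $v$. Combining these couplings with Theorem 4.1 gives

$$\mathrm{TV}(Q,P_v)\le2\beta, \tag{6}$$

except with probability $\epsilon+m^2/j+mN/(2\sqrt j)+\beta\le4\epsilon$.

**Short windows suffice.** This step follows Sharan et al. (2018). Call the forecast that knows the model and the first context of the window the *informed* forecast. By the chain rule, its expected relative entropies from the Bayes forecast sum, over one window, to a conditional mutual information with that context. This is at most $\ln N$. By Pinsker's inequality, the two forecasts have average distance at most $\sqrt{\ln N/(2H)}\le\beta$.

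The same bound holds between the informed forecast and the forecast of $P_v$, when the window starts from $v$. Under (6), the one-step forecasts of $P_v$ and $Q$ have expected distance at most $2\,\mathrm{TV}(P_v,Q)\le4\beta$.

Let $\operatorname{err}(c)$ be the expected average distance between the informed forecast and that of $Q$, in a window started at $c$. We have shown that

$$\sum_cv(c)\operatorname{err}(c)\le5\beta. \tag{7}$$

**Transfer to the next block.** Given $Q$ and $z_1,\dots,z_{j+1}$, block $j+1$ is a fresh run from $z_{j+1}$. On its covered steps, the expected average distance from the informed forecast is

$$\frac1D\sum_{i<D}(J^i\operatorname{err})(z_{j+1}).$$

By (7), this is at most $5\beta/\theta=5\epsilon$ whenever $\hat w(z_{j+1})\ge\theta$.

Among the first $b$ blocks, a given context violates this last condition at most $\theta b+1$ times, because each violation increases its count. So at most $\epsilon b+N$ blocks violate it.

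Uncovered steps form a fraction $2H/L\le\epsilon$ of each block. Once $K\ge L(j_0+N+1)/\epsilon$, the first $j_0$ blocks, the $N$ additional violations and the last incomplete block contribute at most $\epsilon$. Adding all contributions gives $O(\epsilon)$. ∎

### Proof of Lemma 4.5

**The representation.** Let $h$ have length $t\ge1$, and suppose that its actions are played and then $a$. Let $x_h(a,c,s)$ be the joint probability of the observations of $h$ and of context $c$ and state $s$ at step $t+1$. For $t=BT$, that step belongs to one further episode. Define

$$\|x\|^2=\frac1{|\mathcal A|}\sum_{a,c}\frac{\|E_cx(a,c,\cdot)\|_2^2}{w(c)},\qquad [x]_a^2=\sum_c\frac{\|x(a,c,\cdot)\|_1^2}{w(c)} .$$

Put $\kappa_0=\sqrt{|\mathcal A||\mathcal O|}/\gamma$. Assumption 2.2 and Cauchy–Schwarz give

$$\|x\|\le\max_a[x]_a,\qquad \|x(a,\cdot,\cdot)\|_1\le[x]_a\le\kappa_0\|x\|. \tag{8}$$

A test feature has $\|x_\phi(a,c,\cdot)\|_1\le w(c)$, so $\|x_\phi\|\le1$.

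The operator for $(a,o)$ selects the slice $a$, multiplies by $E_c(o\mid s)$, and applies the transition for each next action $a'$. Within an episode, this does not increase the $\ell_1$ mass $m_c$ of any context. Between episodes, the masses are mixed by $J$. That does not increase $\sum_cm_c^2/w(c)$, by Cauchy–Schwarz and $wJ=w$.

Hence $[\mathbf A^{(a,o)}x]_{a'}\le[x]_a$, and (8) gives $\|\mathbf A^{(a,o)}\|\le\kappa_0$. At the first level, $\mathbf A_1^u1=x_u$ is a test feature. This proves (R1).

Let $\ell_t$ sum the coordinates of one fixed slice, so that $\|\ell_t\|\le\kappa_0$. For a nonempty continuation $f$ with first action $a$, the functional in (R2) is

$$x\mapsto\sum_{c,s}x(a,c,s)\,P(f\mid c,s).$$

Here $P(f\mid c,s)$ is the probability of the observations of $f$ when its first step has context $c$ and state $s$. By (8), the norm of this functional is at most $\kappa_0\sum_{c,s}P(f\mid c,s)$. Summing over $f$ under any policy gives at most $\kappa_0N|\mathcal S|$, which proves (R2).

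**An ideal experiment.** Let step $t+1$ lie in episode $b$. Run $\phi$ and $\psi$ on two stationary context paths of length $b$ that have the same final context and are independent given it. At step $t+1$, play the same uniformly random action in both runs, and call the resulting observations $o,o'$. If $g,g'$ are the two statistics, the definition of the norm gives

$$\langle x_\phi,x_\psi\rangle=\mathbb E\big[gg'\,\mathbf 1\{o=o'\}\big]. \tag{9}$$

On the second path, let $l\in\{1,\dots,b\}$ count the episodes from the last redraw onward. The first episode counts as a redraw. Then $\mathbb P(l>i)=\rho^i$ for $i<b$. The variable $l$ is independent of the final context. Given $l$, the first $b-l$ contexts form a stationary path independent of the final context.

Suppose that between episodes we could *refresh* the context, with kernel $\Pi$, or *hold* it, with kernel $I$. Then the following schedule would realize (9):

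1. Draw $l$. Refresh, run the first $b-l$ episodes of $\psi$, and pause it.
2. Refresh, and run all $b$ episodes of $\phi$.
3. Resume $\psi$, holding the context before each of its last $l$ episodes.

**Removing the holds.** The expected output is linear in each boundary kernel, and

$$I=\frac1\rho J-\frac{1-\rho}{\rho}\Pi .$$

Replace each hold independently by an ordinary boundary with probability $1/(2-\rho)$, and by a refresh otherwise. Multiply the output by $(2-\rho)/\rho$ in the first case and by $-(2-\rho)/\rho$ in the second. The mean is unchanged.

Let $l_0$ be the least integer with $\rho^{l_0}\le\zeta/2$, and output zero when $l>l_0$. The resulting bias is at most $\zeta/2$. Since $(2-\rho)/\rho\le\rho^{-2}$, the output is bounded in absolute value by

$$\rho^{-2l_0}\le4/(\rho\zeta)^2 .$$

So polynomially many repetitions estimate (9) to accuracy $\zeta$. The mean $\ell_t(x_\phi)$ is estimated by running $\phi$ after a refresh.

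**Removing the refreshes.** Wait for $k$ episodes and ignore their observations. A redraw occurs with probability at least $1-\rho^k$. If $q$ bounds the total number of refreshes, take $k=\lceil\ln(2q/\delta)/(1-\rho)\rceil$. The real experiment then couples with the ideal one except with probability $\delta/2$. ∎

### Proof of Theorem 4.7

**Construction.** Let $W=2^m$ and $L=3m$. Form a graph with vertices $(l,v,z)$, where $l\in\{0,\dots,L\}$ is a layer, $v\in\mathbb Z_W$ is a name, and $z$ is a bit. Join all pairs of vertices in consecutive layers, and put a midpoint on every edge. The context is a stationary simple random walk on the resulting graph, so it is reversible.

*Gate $l$* consists of the edges between layers $l-1$ and $l$, and has a key $k_l\in\mathbb Z_W$. The *middle* gates $m<l\le2m$ have independent uniform keys. All other keys are zero. The actions are the elements of $\mathbb Z_W$.

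- At a vertex, the agent sees $(l,v)$. It also sees $z$ if $l\in\{0,L\}$.
- At the midpoint of $(l-1,v,z)$ and $(l,v',z')$, action $a$ *succeeds* if $a=v+k_l$. The agent sees $z\oplus z'$ on success and a fair coin otherwise.
- The return is one if the context is a vertex in layer $L$ and $a\equiv z\pmod2$. It is zero otherwise.

Take the state to be the observation.

**What the agent sees.** Condition on the sequence of layers and gates visited. Each crossing of a gate draws a fresh uniform name and bit. A visit to a midpoint followed by a return to the same vertex reveals only a fair coin. A downward crossing succeeds with conditional probability $1/W$, because the action is chosen before the lower name is seen.

An *excursion* is the segment between successive visits to the boundary layers $\{0,L\}$. Call it *linked* if all its crossings succeed. Every midpoint bit is a fair coin given the past. The bit seen at the end of a linked excursion is the XOR of its starting bit and its crossing bits. At the end of any other excursion, and at the first boundary visit, it is an independent fair coin.

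An excursion ending in layer $L$ therefore yields expected return at most $\frac12+\frac12\mathbb P(\text{linked})$. If it has $j$ downward crossings, then $\mathbb P(\text{linked})\le W^{-j}$. An agent that knows the keys attains both bounds. It plays $v+k_{l+1}$ after a vertex $(l,v,\cdot)$ with $l<L$, and guesses the final bit by XOR.

**Straight runs.** A *straight run* goes from layer $0$ to layer $L$ in $2L$ transitions. It is always linked for the agent that knows the keys. So the learner's shortfall is at least half the expected number of straight runs that it fails to link.

Layer $0$ has stationary mass $1/(4L)$. A straight run thus starts at a given time with probability

$$\frac1{4L}\cdot\frac12\cdot4^{-(L-1)}=\frac{4^{-L}}{2L}.$$

For $K\ge4L$, the expected number of straight runs is at least $K4^{-L}/(4L)$.

**The middle keys stay hidden.** Call an excursion *deep* if it crosses a middle gate. Consider a null model in which middle gates always show fair coins. Its run is independent of the middle keys. It can be coupled with the real run until the first linked deep excursion ends.

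In the null run, a given deep excursion matches the keys at all its crossings with probability at most $W^{-m}$:

- If it goes from layer $0$ to layer $L$, its actions must guess all $m$ middle keys.
- Otherwise, it contains at least $m$ downward crossings.

So the real run contains a linked deep excursion with probability at most $KW^{-m}$. Straight runs are deep, so the learner links at most $K^2W^{-m}$ of them in expectation.

For $K\le W^m4^{-L}/(8L)$, the shortfall averaged over the keys is at least

$$\frac12\Big(\frac{K4^{-L}}{4L}-K^2W^{-m}\Big)\ge\frac{K4^{-L}}{16L}.$$

Some choice of keys attains this bound. Substituting $W=2^m$ and $L=3m$ completes the proof. ∎
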